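\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\cs}{\mathcal{CS}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\term}[2]{#1\!:_{#2}\!}
\newcommand{\red}{\operatorname{red}}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PSPACE}{\textsf{PSPACE}}

\title{Where the Complexity Jumps: A Dichotomy for Multiagent Justification Logic with Interacting Justifications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In 2014 Achilleos defined a family of multi-agent justification logics in which agents can convert and verify each other's justifications. He gave a sufficient condition for satisfiability to remain in $\Sigma_2^p$, and examples for which it is \PSPACE-hard.

We determine the boundary between these cases for the whole family. For constant specifications that are schematic, axiomatically appropriate and in \textsf{P}, every logic in the family has either a $\Sigma_2^p$-complete or a \PSPACE-hard satisfiability problem. Which case applies is given by an explicit criterion that can be tested in time polynomial in the number of agents. The logics that meet the criterion have models of polynomial size, while all the others have formulas that require exponentially many states.
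\end{abstract}

\section{Introduction}

Justification Logic, which originates in Artemov's Logic of Proofs \cite{Art}, replaces the modal statement that $\phi$ is believed by a statement $s\!:\!\phi$ that names a reason for the belief. This tends to lower the complexity of reasoning. The usual modal logics without negative introspection are \PSPACE-complete \cite{Lad}, whereas satisfiability for their explicit counterparts is in $\Sigma_2^p$ under standard assumptions on the constant specification \cite{Kuz,KuzPhD,AchJD4}.

Interactions between agents can remove this advantage. Building on Yavorskaya's two-agent systems \cite{Yav} and on his own study of two agents \cite{AchTwo}, Achilleos \cite{Ach} defined the logics $(J^n_{D,F,V,C})_\cs$. There are $n$ agents, those in $D$ are consistent, those in $F$ are factive, and the relations $V$ and $C$ say whose justifications can be verified and converted by whom. Corollary 3 of \cite{Ach} gives a $\Sigma_2^p$ bound when, roughly, all agents that call for new states convert into a single class of mutually verifying agents. The same paper exhibits \PSPACE-hard logics of two agents and an \textsf{EXP}-hard logic of three.

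This study was continued in \cite{AchTab,AchPhD}. In \cite{AchNEXP}, Achilleos found a \textsf{NEXP}-hard member of the family and proved that all members with a schematic, axiomatically appropriate constant specification are $\Sigma_2^p$-hard. The closest classification result concerns the diamond-free fragments of modal logics whose modalities interact through axioms $\Box_i\phi\to\Box_j\phi$ \cite{AchDF}; that setting has neither evidence nor verification between different agents. To our knowledge, it has remained open which members of the full family stay in $\Sigma_2^p$.

We answer this question, assuming $\Sigma_2^p\neq\PSPACE$. We define a condition on $(n,D,F,V,C)$, called \emph{tameness}, which can be tested in polynomial time. If $\cs$ is schematic, axiomatically appropriate and in \textsf{P}, then satisfiability is $\Sigma_2^p$-complete for every tame logic and \PSPACE-hard for every other logic (Theorem \ref{thm:main}). With no complexity-theoretic assumption, the tame logics are exactly those among them with the polynomial model property. The boundary is not monotone: one more introspection axiom can bring a hard logic down to $\Sigma_2^p$, and one more agent who interacts with nobody can make it hard again. We do not determine the exact complexity of the hard logics.

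Section \ref{sec:logics} recalls the logics and the results we use. Section \ref{sec:agents} assigns a formal language to each agent and states the criterion. Section \ref{sec:small} constructs small models for the tame logics, and Section \ref{sec:jumps} proves the lower bounds and discusses examples.

\section{The Logics and their Models}\label{sec:logics}

The syntax and semantics are those of \cite{Ach}.

\subsection{Syntax}

Let $[n]=\{1,\dots,n\}$, $D,F\subseteq[n]$ and $V,C\subseteq[n]^2$. Terms are built from constants and variables by $\cdot$, $+$ and $!$. Formulas are built from propositional variables and $\bot$ by $\to$ and $\term{s}{i}\phi$, where $s$ is a term and $i\in[n]$. The logic $\J=(J^n_{D,F,V,C})_\cs$ has modus ponens, finitely many schemes axiomatizing classical propositional logic, and the following axioms.
\begin{description}
\item[Application:] $\term{s}{i}(\phi\to\psi)\to(\term{s'}{i}\phi\to\term{[s\cdot s']}{i}\psi)$;
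\item[Concatenation:] $\term{s}{i}\phi\to\term{[s+s']}{i}\phi$ and $\term{s}{i}\phi\to\term{[s'+s]}{i}\phi$;
\item[Factivity:] $\term{s}{i}\phi\to\phi$, for $i\in F$;
\item[Consistency:] $\term{s}{i}\bot\to\bot$, for $i\in D$;
\item[Verification:] $\term{s}{i}\phi\to\term{!s}{j}\term{s}{i}\phi$, for $iVj$;
\item[Conversion:] $\term{s}{i}\phi\to\term{s}{j}\phi$, for $iCj$.
\end{description}
The constant specification $\cs$ is a set of formulas $\term{c}{i}\phi$, with $c$ a constant and $\phi$ an axiom. Its closure $cl(\cs)$ under passing from $\term{s}{i}\phi$ to $\term{!s}{j}\term{s}{i}\phi$, for all $j$, is included among the theorems. We call $\cs$ \emph{schematic} if, for each agent, each constant justifies exactly the instances of some set of axiom schemes. It is \emph{axiomatically appropriate with respect to} $I\subseteq[n]$ if for each $i\in I$ every axiom is justified by some constant; we omit $I$ when $I=[n]$. \emph{Throughout, $\cs$ is axiomatically appropriate with respect to $D$.}

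\subsection{Semantics}

We compose relations from left to right. A \emph{frame} is a nonempty set $W$ with relations $(R_i)_{i\in[n]}$ such that $R_i$ is reflexive for $i\in F$, $R_i$ is serial for $i\in D$, $R_jR_i\subseteq R_i$ for $iVj$, and $R_j\subseteq R_i$ for $iCj$. A \emph{model}, in the style of Fitting \cite{Fit}, adds a valuation and an \emph{admissible evidence function}. The latter consists of sets $\Ev_i(s,\phi)\subseteq W$ such that
\begin{itemize}
\item $\Ev_i(s,\phi\to\psi)\cap\Ev_i(s',\phi)\subseteq\Ev_i(s\cdot s',\psi)$;
\item $\Ev_i(s,\phi)\cup\Ev_i(s',\phi)\subseteq\Ev_i(s+s',\phi)$;
\item $\Ev_i(s,\phi)=W$ if $\term{s}{i}\phi\in cl(\cs)$;
\item $\Ev_i(s,\phi)\subseteq\Ev_j(!s,\term{s}{i}\phi)$ if $iVj$, and $\Ev_i(s,\phi)\subseteq\Ev_j(s,\phi)$ if $iCj$;
\item (\emph{distribution}) if $iVj$, $w\in\Ev_i(s,\phi)$ and $wR_jw'$, then $w'\in\Ev_i(s,\phi)$.
\end{itemize}
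The formula $\term{s}{i}\phi$ is true at $w$ if $w\in\Ev_i(s,\phi)$ and $\phi$ is true at all $R_i$-successors of $w$. The connectives are classical. A formula is \emph{satisfiable} if it is true at some state of some model.

Call a frame \emph{compact} if $W$ has a compact Hausdorff topology in which each $R_i$ is closed in $W^2$. Compositions of the $R_i$ are then closed too. Finite frames are compact, and so is the canonical frame.

\begin{lemma}\label{lem:can}
Let $W$ consist of the maximal consistent sets, and let $\Gamma R_i\Delta$ mean that $\psi\in\Delta$ whenever some $\term{s}{i}\psi$ is in $\Gamma$. This is a compact frame, and every satisfiable formula belongs to one of its states. If $iVj$, $\Gamma R_j\Delta$ and $\term{s}{i}\psi\in\Gamma$, then $\term{s}{i}\psi\in\Delta$.
\end{lemma}
\begin{proof}
Verification gives the last claim, and hence $R_jR_i\subseteq R_i$. Factivity and Conversion give their frame conditions directly. For $i\in D$, induction on proofs shows that each theorem $\chi$ has a term $s$ with $\vdash\term{s}{i}\chi$. So if $\{\psi\mid\term{s}{i}\psi\in\Gamma\text{ for some }s\}$ were inconsistent, Application would put some $\term{s}{i}\bot$ in $\Gamma$, contrary to Consistency. Thus $R_i$ is serial. It is closed in the Stone topology, since a failure of $\Gamma R_i\Delta$ is witnessed by one formula of $\Gamma$ and one of $\Delta$. Satisfiable formulas are consistent by soundness. \qed
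\end{proof}

\subsection{The $*$-calculus and a Lower Bound}

We use two known complexity results. The first comes from the $*$-calculus, which goes back to \cite{Kru}. This calculus generates the least admissible evidence function that meets given positive requirements, and derivability in it is in \textsf{NP}.

\begin{proposition}[{\cite[Section 2.3]{Ach}}]\label{prp:star}
Let $\cs$ be schematic and in \textsf{P}. Given a finite frame and finitely many requirements of the forms $w\in\Ev_i(s,\psi)$ and $w\notin\Ev_i(s,\psi)$, deciding whether an admissible evidence function meets them all is in \textsf{coNP}.
\end{proposition}

\begin{proposition}[{\cite[Theorem 1]{AchNEXP}}]\label{prp:sigma}
If $\cs$ is schematic and axiomatically appropriate, then $\J$-satisfiability is $\Sigma_2^p$-hard.
\end{proposition}

Our constructions use neither the tableaux of \cite{Ach} nor the general $2^{|\phi|}$ bound on models stated there.

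\section{Describing the Interactions by Words}\label{sec:agents}

We read the frame conditions as a grammar, as is customary for grammar logics \cite{Dem}. The criterion is a property of the resulting languages.

\subsection{Generators and their Languages}

Write $C^*$ for the reflexive transitive closure of $C$. Let $S$ be the set of agents $i$ with $iC^*j$ for some $j\in D\cup F$, and $S_F$ the set of those with $iC^*j$ for some $j\in F$. Call $i\in S\setminus S_F$ \emph{terminal} if $iC^*j$ and $j\in S$ imply $jC^*i$. Every maximal set of mutually $C^*$-related terminal agents meets $D$. Choose one member of $D$ from each such set. The chosen agents are the \emph{generators}, and they form a set $G$.

Let $(L_i)_{i\in[n]}$ be the least family of subsets of $G^*$ such that
\[
g\in L_g\ \ (g\in G),\quad \eps\in L_i\ \ (i\in F),\quad L_j\subseteq L_i\ \ (iCj),\quad L_jL_i\subseteq L_i\ \ (iVj).
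\]
For a sequence of agents $\alpha=i_1\cdots i_k$, put $L_\alpha=L_{i_1}\cdots L_{i_k}$ and $R_\alpha=R_{i_1}\cdots R_{i_k}$. This notation applies in particular to words over $G$.

The \emph{agent graph} has vertex set $S$, a $V$-edge from $i$ to $j$ when $iVj$, and a $C$-edge when $iCj$. Suppose that $\alpha$ lists, in reverse order, the sources of the $V$-edges on a walk from $i$ to $j$. By induction on the walk, every frame satisfies
\begin{equation}\label{eq:walk}
R_jR_\alpha\subseteq R_i .
\end{equation}

For generators, write $h\prec g$ if some walk from $g$ to $h$ contains a $V$-edge, and $h\preceq g$ if $h\prec g$ or $h=g$. The relation $\prec$ is transitive. The terms \emph{class}, \emph{incomparable} and \emph{strictly below} refer to the preorder $\preceq$. A generator $g$ and its class are \emph{recursive} if $g\prec g$. A non-recursive class is a singleton.

\begin{lemma}\label{lem:lang}
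\begin{enumerate}[(a)]
\item $L_i\ne\emptyset$ iff $i\in S$, and $\eps\in L_i$ iff $i\in S_F$. For $g\in G$, every word of $L_g$ ends in $g$.
\item Each $L_i$ is closed under taking nonempty suffixes.
\item A right action of $G^*$ on a nonempty set induces a frame, with $R_i=\{(w,w\cdot u)\mid u\in L_i\}$.
\item In every frame, $R_i$ is serial for $i\in S$. If $u\in L_i$, then $R_u\subseteq R_i$ and $L_u\subseteq L_i$.
\item $h\prec g$ iff $h$ has a non-final occurrence in some word of $L_g$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every agent of $S\setminus S_F$ reaches a generator along $C$. The rest of (a), part (b), and $R_u\subseteq R_i$ follow by induction on the derivation of a word. Part (c) and seriality are then immediate. The action of $G^*$ on itself induces the \emph{free frame}, in which $R_\alpha\subseteq R_i$ means $L_\alpha\subseteq L_i$. This completes (d).

By induction on derivations, each letter of a word in $L_i$ is reachable from $i$, and each non-final letter is reachable through a $V$-edge. Conversely, if $h\prec g$, then (\ref{eq:walk}) gives $L_hL_\alpha\subseteq L_g$. The last agent of $\alpha$ is reached from $g$ along $C$, so it is not in $S_F$. Thus $L_\alpha$ is a nonempty set of nonempty words, which proves (e). \qed
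\end{proof}

For a class $Q$ we use the following notation. The set $H$ consists of the generators strictly below $Q$. The strongly connected component of the agent graph that contains $Q$ is $P$. We have $P\cap G=Q$, since a walk between different generators must use a $V$-edge. The set $E$ of \emph{exits} consists of the vertices outside $P$ that receive an edge from $P$. Finally, $U=(\bigcup_{j\in E}L_j)^*$.

\begin{lemma}\label{lem:class}
Let $g\in Q$.
\begin{enumerate}[(a)]
\item Every word of $L_g$ is a concatenation of letters of $Q$ and words from the languages $L_j$, $j\in E$. The set $U$ is closed under suffixes, and the letters occurring in its words are exactly those of $H$.
\item There is a sequence $\alpha_g$ over $P$ such that every frame satisfies $R_gR_{\alpha_g}\subseteq R_g$ and $R_jR_gR_{\alpha_g}\subseteq R_g$ for all $j\in E$. If $Q$ is recursive, the second inclusion also holds for $j\in Q$.
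\end{enumerate}
\end{lemma}
\begin{proof}
For each $j$ mentioned in (b), some walk from $g$ to $j$ contains a $V$-edge and stays in $P$ before its last step. For $j\in E$ this is because $gC^*j$ would force $j\in P$. Part (a) follows from this, Lemma \ref{lem:lang}, and induction on derivations for the agents in $P$.

The source $k\in P$ of the last $V$-edge of this walk satisfies $R_jR_k\subseteq R_k$. Take a closed walk from $g$ through all of $P$, and let $\alpha_g$ be its list as in (\ref{eq:walk}). Then $R_gR_{\alpha_g}\subseteq R_g$. Splitting the closed walk at $k$ gives $\alpha_g=\beta\gamma$ with $R_gR_\beta\subseteq R_k$ and $R_kR_\gamma\subseteq R_g$. Hence $R_jR_gR_{\alpha_g}\subseteq R_jR_kR_\gamma\subseteq R_g$. \qed
\end{proof}

\subsection{Tame Logics}

Consider the rewriting rules $hg\to g$ for $h\prec g$. They terminate, and they are confluent because $\prec$ is transitive. Let $\red(u)$ be the normal form, or \emph{reduct}, of $u$, and write $u\equiv v$ when $\red(u)=\red(v)$. This is a congruence. The reduct can be computed from right to left: a letter is deleted exactly when it is $\prec$ the next surviving letter. By Lemma \ref{lem:lang}(a,e),
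\begin{equation}\label{eq:red}
u\equiv v\quad\text{whenever } v\in G^* \text{ and } u\in L_v .
\end{equation}

We define the following sets.
\begin{description}
\item[$N$] is the set of generators that are incomparable with some generator.
\item[$T$] is the set of generators $t$ such that $h\prec t$ and $k\prec t$ for some incomparable generators $h,k$. It is upward closed.
\item[$B$] is $G\setminus T$, and $Z$ is $B\setminus N$.
\item[$A_i$] is $\{\red(u)\mid u\in L_i\cap B^*\}$. Like $L_i$, it is closed under nonempty suffixes.
\end{description}
We call $\J$ \emph{alternating} if $N$ consists of exactly two generators and both are recursive.

\begin{definition}\label{def:tame}
The logic $\J$ is \emph{tame} if the following three conditions hold, and \emph{wild} otherwise.
\begin{enumerate}[(I)]
\item Every member of $T$ is recursive, and $T\cap N=\emptyset$.
\item Every $A_i$ is finite.
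\item Either $\J$ is alternating, or both of the following hold:
\begin{enumerate}[(a)]
\item for every $i$, either $A_i\subseteq Z^*$ or $A_i=\{h\}$ for some $h\in N$;
\item for all $t\in T$ and $h\in N$, some word of $L_t$ has a factor $ht'$ with $t'\in T$.
\end{enumerate}
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:main}
Let $\J=(J^n_{D,F,V,C})_\cs$, where $\cs$ is axiomatically appropriate with respect to $D$.
\begin{enumerate}
\item If $\J$ is tame, there is a polynomial $q$ such that every satisfiable $\phi$ has a model with at most $q(|\phi|)$ states. If $\cs$ is also schematic and in \textsf{P}, then satisfiability is in $\Sigma_2^p$, and it is $\Sigma_2^p$-complete if moreover $\cs$ is axiomatically appropriate.
\item If $\J$ is wild, then satisfiability is \PSPACE-hard, and there are satisfiable formulas of size polynomial in $k$ all of whose models have at least $2^k$ states.
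\item Tameness can be decided from $(n,D,F,V,C)$ in time polynomial in $n$.
\end{enumerate}
\end{theorem}

\begin{proof}[of part 3]
Graph reachability gives $G$, $\prec$, $N$ and $T$. The $L_i$ have a context-free grammar with $O(n^2)$ productions, and $\red$ is computed by a right-to-left transducer with at most $n+1$ states. Standard product constructions give grammars of polynomial size for the $A_i$, and for the intersections of the $A_i$ and $L_t$ with the regular languages needed in (III). Emptiness and finiteness of context-free languages are decidable in polynomial time. \qed
\end{proof}

Parts 1 and 2 are proved in the next two sections. Both use some facts about reduced words. By the definition of $T$,
\begin{equation}\label{eq:forest}
\text{incomparable generators have no common $\preceq$-upper bound in $B$.}
\end{equation}
Assume (I). Then $G$ is the disjoint union of $Z$, $N$ and $T$, and all of $B$ is strictly below all of $T$. Also, each $z\in Z$ is strictly below each $h\in N$. Otherwise $h\prec z$, and a generator $k$ incomparable with $h$ could satisfy neither $z\prec k$ nor, by (\ref{eq:forest}), $k\prec z$.

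So a reduced word over $B$ is a word over $N$, its \emph{$N$-part}, followed by a word over $Z$, its \emph{$Z$-part}. The $Z$-part has the form $z_1^{k_1}\cdots z_r^{k_r}$, where the letters strictly descend and each recursive letter has exponent one. The $N$-part of the reduct of a product is the reduct of the product of the $N$-parts.

\section{Small Models}\label{sec:small}

We first choose successors in the canonical frame so that many words lead to the same state. We then cut the resulting structure down to polynomial size. The main difficulty in the second step is distribution: a new edge may carry evidence to a state where that evidence has to be absent.

\subsection{Choosing the Successors}

Part (b) of the next lemma extends the idea of the clusters of \cite[Lemma 1]{Ach} and \cite{AchJD4}. Here a cluster must also survive excursions through lower classes.

\begin{lemma}\label{lem:succ}
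On every compact frame there is an action of $B^*$ with $wR_g(w\cdot g)$ for all $w$ and $g$, such that
\begin{enumerate}
\item[(a)] $w\cdot hg=w\cdot g$ whenever $h\prec g$ and $g\in B$.
\end{enumerate}
If $\J$ is tame, the action extends to $G^*$, still with $wR_g(w\cdot g)$, so that for all $t\in T$:
\begin{enumerate}
\item[(b)] $w\cdot t'ut=w\cdot t$ if $t'$ is in the class of $t$ and all letters of $u$ are strictly below $t$;
\item[(c)] $wR_t(w\cdot ut)$ if all letters of $u$ are $\prec t$;
\item[(d)] if $\J$ is alternating and the reducts of $u,u'\in B^*$ begin with the same letter of $N$, then $w\cdot ut=w\cdot u't$.
\end{enumerate}
\end{lemma}

\begin{proof}
We treat the classes from the bottom up. Let $Q$ be a class, and suppose that the action of $H$ has been defined. Put
\[
K_g=\bigcap_{r\ge0}R_g(R_{\alpha_g})^r\quad(g\in Q),\qquad K(w)=\prod_{g\in Q}\{w'\mid wK_gw'\}.
\]
By Lemma \ref{lem:class}(b), $K_g$ is a decreasing intersection of closed serial relations. So $K(w)$ is closed and nonempty. The same lemma gives $R_jK_g\subseteq K_g$, and therefore
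\begin{equation}\label{eq:mono}
wR_jw'\ \Longrightarrow\ K(w')\subseteq K(w),
\end{equation}
for $j\in E$, and also for $j\in Q$ if $Q$ is recursive. Hence (\ref{eq:mono}) holds with $R_u$ in place of $R_j$ for every $u\in U$.

\smallskip\noindent\emph{Step 1.} We find $p\in U$ such that
\begin{equation}\label{eq:p}
K(w\cdot up)\subseteq K(w)\quad\text{for all $w$ and all $u\in H^*$.}
\end{equation}
If $H=\emptyset$, take $p=\eps$.

Suppose that $H$ has a $\preceq$-greatest element $h_0$. By Lemma \ref{lem:class}(a), there is $p=h_0v\in U$ such that $h_0$ does not occur in $v$. All letters of $v$ are then $\prec h_0$.
\begin{itemize}
\item If $h_0\in B$, then $H\subseteq B$. We have $hp\equiv p$ for $h\in H\setminus\{h_0\}$, and $h_0p\equiv p^2$. So $up$ is equivalent to a power of $p$, and (\ref{eq:p}) follows from (a) and (\ref{eq:mono}).
\item If $h_0\in T$, then all letters of $H$ are $\prec h_0$. By (c), $wR_{h_0}(w\cdot uh_0)$. So $wR_p(w\cdot up)$, and (\ref{eq:p}) follows from (\ref{eq:mono}).
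\end{itemize}

Otherwise $H$ contains incomparable generators, so $Q\subseteq T$ and we are assuming that $\J$ is tame. By (I), $Q$ is the lowest class of $T$ and $H=B$. It suffices to make every $up$ equivalent to a word of $U$.
\begin{itemize}
\item If $\J$ is not alternating, then (IIIb) and Lemma \ref{lem:class}(a) show that each $h\in N$ ends a word of some $L_j$ with $j\in E$. Hence $N^*\subseteq U$. Take any $p\in N$. Then $\red(up)\in N^*$.
\item If $\J$ is alternating, some word of $U$ contains both letters of $N$. Let $p$ be its shortest suffix that does so. Write $p=aq$ and $N=\{a,b\}$. Then $q\in U$, and $q\equiv bv$ and $p\equiv abv$ for some $v\in Z^*$. Each $up$ is equivalent to an alternating word that ends in $ab$, followed by $v$. So it is equivalent to some $p^r$ or $qp^r$.
\end{itemize}

\smallskip\noindent\emph{Step 2.} Let $K^\infty(w)=\bigcap_{r\ge1}K(w\cdot p^r)$. The intersection is decreasing, so it is nonempty and $K^\infty(w\cdot p)=K^\infty(w)$. By (\ref{eq:p}),
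\begin{equation}\label{eq:inf}
K^\infty(w\cdot u)\subseteq K(w)\quad(u\in H^*).
\end{equation}
We choose the tuple $(w\cdot g)_{g\in Q}$ from $K^\infty(w)$, in a way that depends only on the set $K^\infty(w)$. This ensures $wR_g(w\cdot g)$. For non-recursive $Q$, any such choice will do.

For recursive $Q$, order the values of $K$ by inclusion. Every nonempty chain $(K(w_\xi))_\xi$ has a lower bound among these values. Indeed, compactness gives a tuple in its intersection. The $g$-coordinate $w'$ of this tuple satisfies $w_\xi R_gw'$ for all $\xi$, so $K(w')\subseteq K(w_\xi)$ by (\ref{eq:mono}). By Zorn's lemma, each set $K^\infty(w)$ therefore contains a minimal value of $K$. Fix one such value for each of these sets, and fix one tuple in each minimal value. Let $(w\cdot g)_{g\in Q}$ be the tuple obtained from $K^\infty(w)$ in this way.

\smallskip\noindent\emph{Step 3.} We check the four properties. Let $Q$ be recursive, let $K(w')$ be the minimal value chosen for $K^\infty(w)$, and let $g,g'\in Q$ and $u\in H^*$. Since $w'R_{g'}(w\cdot g')$, (\ref{eq:mono}) and minimality give $K(w\cdot g')=K(w')$. By (\ref{eq:p}) and minimality, $K(w\cdot g'up^r)=K(w')$ for all $r\geq1$. Thus $K^\infty(w\cdot g'u)=K(w')$, and so $w\cdot g'ug=w\cdot g$. This proves (b), and also (a) for $h\in Q$.

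If $Q\subseteq B$ and $h\in H$, then $hp\equiv p$ or $hp\equiv p^2$. So $K^\infty(w\cdot h)=K^\infty(w\cdot hp)=K^\infty(w)$, which completes (a).

For (c), repeated use of (b) replaces $u$ by its longest prefix in $H^*$, and then (\ref{eq:inf}) applies.

For (d), it suffices to show $K^\infty(w\cdot u)=K^\infty(w\cdot u')$. If $Q$ is the lowest class of $T$, then $H=B$ has no greatest element, by (\ref{eq:forest}). Hence $p\equiv abv$, and $up^r\equiv u'p^{r'}$ for suitable $r,r'\geq 1$. For a higher class, $p$ begins with a lower letter of $T$, so $w\cdot up=w\cdot u'p$ by induction. \qed
\end{proof}

By (a), equivalent words over $B$ act in the same way.

\subsection{Cutting the Frame}

For the rest of this section, $\J$ is tame.

\begin{lemma}\label{lem:nonfinal}
A non-final letter of a word in $A_i$ is a recursive letter of $Z$, or else it is in $N$ and $\J$ is alternating.
\end{lemma}
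\begin{proof}
Condition (III) takes care of the letters of $N$. For $Z$, use induction on the derivation of $u\in L_i\cap B^*$. The only nontrivial case is $u=u_1u_2$ with $iVj$, $u_1\in L_j$ and $u_2\in L_i$. The induction hypothesis covers the surviving letters of $u_2$.

Suppose that a non-recursive $z\in Z$ survives from $u_1$, and let $zv$ be the suffix of $u_1$ that starts there. Since $\red(zvu_2)$ begins with $z$, all its letters are $\preceq z$, and hence so are all letters of $zvu_2$. None of these letters can delete $z$. The words $(zv)^ru_2$ lie in $L_i\cap B^*$, and their reducts have length at least $r$. This contradicts (II). \qed
\end{proof}

Fix a satisfiable $\phi$, a state $\Gamma\ni\phi$ of the canonical frame, and an action on that frame as in Lemma \ref{lem:succ}. Let $m$ be $|\phi|$ times a fixed positive bound on the lengths of the words in the $A_i$.

Call a word \emph{needed} if it is empty, belongs to some $A_i$, or is the reduct of a word in $A_{i_1}\cdots A_{i_r}$, where $i_1,\dots,i_r$ are the agents of consecutively nested justification operators in $\phi$, from the outside in. Needed words have length at most $m$.

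If $\J$ is alternating, let $Y$ be the set of all reduced words over $N$. Otherwise let $Y$ be the set of prefixes of the $N$-parts of needed words. In the latter case $|Y|=O(|\phi|^3)$, since by (IIIa) each of the $O(|\phi|^2)$ sequences $i_1,\dots,i_r$ contributes at most one $N$-part.

Let $X_0$ consist of the reduced words over $B$ whose $N$-part is in $Y$ and in which each letter of $Z$ occurs at most $m$ times. It is closed under prefixes and contains all needed words. Let $X$ consist of $X_0$ and all reduced words $xh$ with $x\in X_0$ and $h\in B$. For $x\in X$ and $g\in B$ put
\[
x\circ g=\begin{cases}x&\text{if $x\notin X_0$ and $xg$ is reduced (the step \emph{stalls}),}\\ \red(xg)&\text{otherwise.}\end{cases}
\]
A step that does not stall has value $\red(yg)$ for some $y\in X_0$, namely $x$ itself or $x$ without its last letter. So this defines an action of $B^*$ on $X$.

\begin{lemma}\label{lem:base}
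Let $x\in X$ and $u\in B^*$.
\begin{enumerate}[(a)]
\item $x\circ u=x\circ\red(u)$. If $\red(u)\in X_0$, then $\eps\circ u=\red(u)$.
\item If $u\in L_j$, then either $x\circ u=\red(xu)$, or $x\notin X_0$ and $x\circ u=x$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $h\prec g$. If $h$ stalls at $x$, then $x\circ hg=x\circ g$. Otherwise $g$ stalls neither at $x$ nor at $x\circ h$, and both sides equal $\red(xg)$. The second claim holds because $X_0$ is closed under prefixes.

(b) Let $\red(u)=g_1\cdots g_r\in A_j$. The claim is clear for $r\le1$, so let $r\ge2$. By Lemma \ref{lem:nonfinal}, $\red(yg_l)\in X_0$ for all $y\in X_0$ and $l<r$. So if the first step does not stall, no step does.

Suppose that it stalls. Then $x\notin X_0$ and the last letter $h$ of $x$ satisfies $h\not\prec g_1$. If $g_1$ were in $N$, then $\J$ would be alternating, so $h$ would be in $Z$ and $h\prec g_1$. Hence $g_1\in Z$. Then all $g_l$ are $\preceq g_1$, and every step stalls. \qed
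\end{proof}

We now add the letters of $T$. Let $\Omega$ be the set of words
\[
\sigma=x_0t_1x_1\cdots t_rx_r\qquad(r\geq 0,\ x_l\in X,\ t_l\in T)
\]
in which any two of the $t_l$ from the same class are separated by one from a strictly higher class. The highest class can occur only once, so induction on the number of classes gives $r<2^n$. We call $x_r$ the \emph{tail} of $\sigma$.

A letter of $B$ acts on the tail. To define $\sigma\circ t$ for $t\in T$, find the last $t_l$ that is not strictly below $t$. If it exists and is in the class of $t$, remove $t_l$ and everything after it. In all cases, then append $t$. The result is in $\Omega$.

Label each $\sigma$ by the maximal consistent set $\lambda(\sigma)=\Gamma\cdot\sigma$. By Lemma \ref{lem:succ}(b), $\lambda(\sigma\circ t)=\lambda(\sigma)\cdot t$ for $t\in T$. If $u\in L_j$ contains a letter of $T$, then the tail of $\sigma\circ u$ is the reduct of the longest suffix of $u$ in $B^*$. This tail lies in $A_j\cup\{\eps\}$, so it is needed.

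\begin{lemma}\label{lem:edge}
Let $u\in L_j$ and $\sigma\in\Omega$. Either $\lambda(\sigma)R_j\lambda(\sigma\circ u)$, or else $u\in B^*$, the tail of $\sigma$ is outside $X_0$, and $\sigma\circ u=\sigma$.
\end{lemma}
\begin{proof}
For $u\in B^*$, use Lemmas \ref{lem:base}(b), \ref{lem:succ}(a) and \ref{lem:lang}(d). For other $u$, use induction on the derivation. Generators and conversion are immediate. Let $u=u_1u_2$ with $jVk$, $u_1\in L_k$ and $u_2\in L_j$, and put $\tau=\sigma\circ u_1$. By induction, $\tau=\sigma$ or $\lambda(\sigma)R_k\lambda(\tau)$. Either $u_2$ contains a letter of $T$, or $u_1$ does and so the tail of $\tau$ is in $X_0$. In both cases $\lambda(\tau)R_j\lambda(\tau\circ u_2)$. Now use $R_kR_j\subseteq R_j$. \qed
\end{proof}

\subsection{The Evidence Function}

Call $u\in G^*$ \emph{regular} if the tail of $\eps\circ u$ is needed.

\begin{lemma}\label{lem:evidence}
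There are a set $\Omega'\subseteq\Omega$ of size polynomial in $|\phi|$ with $\eps\in\Omega'$, an action $\star$ of $G^*$ on $\Omega'$, and an admissible evidence function on the induced frame, such that for all regular $u$, all $i,\psi$, and all terms $s$ with $|s|\le|\phi|$,
\[
\lambda(\eps\star u)=\lambda(\eps\circ u)\qquad\text{and}\qquad \eps\star u\in\Ev_i(s,\psi)\iff\term{s}{i}\psi\in\lambda(\eps\circ u).
\]
\end{lemma}

\begin{proof}
The words of $X$ have at most $(m+2)^n$ different $Z$-parts. So if $\J$ is not alternating, then $X$ and $\Omega$ have polynomial size. In this case take $\Omega'=\Omega$, $\star=\circ$, and $\Ev_i(s,\psi)=\{\sigma\mid\term{s}{i}\psi\in\lambda(\sigma)\}$. Distribution follows from Lemmas \ref{lem:edge} and \ref{lem:can}. The other conditions hold because labels are maximal consistent sets.

Now let $\J$ be alternating. The set $Y$ consists of two infinite rays, which we fold.

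\smallskip\noindent\emph{The folded action.} The \emph{height} $\hgt(x)$ of $x\in X$ is the length of its $N$-part. If it is positive, the \emph{type} of $x$ consists of its first letter, the parity of its height, and its $Z$-part. A letter of $B$ sends words of the same type to words of the same type, and raises their heights by the same amount, $0$ or $1$. Letters of $N$ never stall.

Let $\ell=m+2n(|\phi|+1)+2$. Put $\pi(x)=x$ if $\hgt(x)\le\ell+1$. Otherwise let $\pi(x)$ be the word of the same type with height $\ell$ or $\ell+1$. Extend $\pi$ to $\Omega$ by applying it to each $x_l$. Then $\Omega'=\pi(\Omega)$ has polynomial size, and by the previous paragraph $\sigma\star u=\pi(\sigma\circ u)$ is an action on it. By Lemma \ref{lem:succ}(d),
\begin{equation}\label{eq:fold}
\lambda(\pi(\sigma))=\lambda(\sigma)\quad\text{if the tail of $\sigma$ has height at most $\ell+1$.}
\end{equation}
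This gives the first assertion of the lemma.

\smallskip\noindent\emph{Safe formulas.} Write $i\sim i'$ if $iC^*i'$ and $i'C^*i$. Let $\Pi_i$ be the submonoid of $G^*$ generated by the languages $L_j$ such that $i'Vj$ for some $i'\sim i$. It is closed under suffixes. For $i\sim i'$, the formulas $\term{s}{i}\psi$ and $\term{s}{i'}\psi$ are provably equivalent. So Lemmas \ref{lem:edge} and \ref{lem:can} give
\begin{equation}\label{eq:persist}
\term{s}{i}\psi\in\lambda(\sigma),\ u\in\Pi_i\ \Longrightarrow\ \term{s}{i}\psi\in\lambda(\sigma\circ u)\qquad(\sigma\in\Omega).
\end{equation}

Let $\sigma=\tau x\in\Omega'$ have tail $x$. A formula $\eta$ is \emph{$\theta$-safe} at $\sigma$ if $\eta\in\lambda(\sigma)$ and, in case $\hgt(x)\ge\theta$, also $\eta\in\lambda(\tau x')$ for every $x'\in X$ of the type of $x$ with $\hgt(x')\ge\theta$. A $\theta$-safe formula is $\theta'$-safe for all $\theta'\ge\theta$. The formulas that are $\theta$-safe at $\sigma$ include all theorems and are closed under modus ponens.

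\smallskip\noindent\emph{Claim.} Let $m<\theta\le\ell-2$ and $u\in\Pi_i$. If $\eta=\term{s}{i}\psi$ is $\theta$-safe at $\sigma$, then it is $(\theta+2)$-safe at $\sigma\star u$.

\smallskip
Suppose first that $u$ contains a letter of $T$. Factor $u$ into words from the languages that generate $\Pi_i$, and let $u'$ be the prefix that ends with the last factor containing such a letter. The tail of $\sigma\circ u'$ is needed, so its height is below $\theta$. By (\ref{eq:persist}) and (\ref{eq:fold}), $\eta$ is $\theta$-safe at $\sigma\star u'$. It therefore suffices to treat $u\in B^*$.

Write $\sigma=\tau x$ with tail $x$, and let $y=x\circ u$. If $\hgt(y)<\theta+2$, then $\sigma\star u=\tau y$ and (\ref{eq:persist}) proves the claim. Otherwise $\pi(y)$ has the type of $y$ and height at least $\theta+2$. We must then show $\eta\in\lambda(\tau y')$ for every $y'$ of that type with $\hgt(y')\ge\theta+2$. By (\ref{eq:persist}), it is enough to write $y'=x'\circ u''$ with $u''\in\Pi_i\cap B^*$ and $\eta\in\lambda(\tau x')$.
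\begin{itemize}
\item Suppose that at most one of the two letters of $N$ occurs in $u$. Then $u$ raises heights by at most one. So $\hgt(x)>\theta$, and $y'=x'\circ u$ for some $x'$ of the type of $x$ with $\hgt(x')>\theta$. Safety gives $\eta\in\lambda(\tau x')$.
\item Suppose that both occur. As in Step 1 of Lemma \ref{lem:succ}, $u$ has suffixes $p\equiv abv$ and $q\equiv bv$, where $N=\{a,b\}$ and $v\in Z^*$. Both lie in $\Pi_i$. The words $y$ and $y'$ have $Z$-part $\eps\circ v$, and their $N$-parts end in $b$. Let $x'=x$ if $\hgt(x)<\theta$. Otherwise let $x'$ have the type of $x$ and height $\theta$ or $\theta+1$. Then $\eta\in\lambda(\tau x')$, and the $N$-part of $x'$ is a proper prefix of that of $y'$. Hence $y'$ equals $x'\circ p^r$ or $x'\circ qp^r$ for some $r$.
\end{itemize}
This proves the claim.

\smallskip\noindent\emph{The evidence.} For $|s|>|\phi|$, put $\Ev_i(s,\psi)=\Omega'$. For $|s|\le|\phi|$, let
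\begin{align*}
\theta(i,s)&=m+2n|s|+2\,|\{j\mid jC^*i\}|,\\
\Ev_i(s,\psi)&=\{\sigma\star u\mid u\in\Pi_i,\ \term{s}{i}\psi\text{ is $\theta(i,s)$-safe at }\sigma\}.
\end{align*}
Here $m<\theta(i,s)\le\ell-2$. By the claim, $\term{s}{i}\psi$ is $(\theta(i,s)+2)$-safe at every state of $\Ev_i(s,\psi)$. At a state whose tail has height at most $m$, safety is just membership in the label. This gives the second assertion of the lemma.

It remains to check admissibility. Distribution holds by the definition of $\Pi_i$. The members of $cl(\cs)$ are safe everywhere. If $i\sim j$, then $\Ev_i=\Ev_j$. Each remaining condition passes from premises with agent and term $(i,s)$ to a conclusion with agent and term $(j,s')$. In it, either $|s'|>|s|$, or $s'=s$, $iCj$ and $i\not\sim j$. If $|s'|>|\phi|$ there is nothing to prove. Otherwise $\theta(j,s')\ge\theta(i,s)+2$. So at a state with evidence for the premises, they are $\theta(j,s')$-safe. By the corresponding axiom the conclusion is $\theta(j,s')$-safe as well, and therefore has evidence there. \qed
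\end{proof}

\begin{proof}[of Theorem \ref{thm:main}, part 1]
Take the frame and evidence function of Lemma \ref{lem:evidence}, and make a variable true at $\sigma$ iff it belongs to $\lambda(\sigma)$. Consider an occurrence of a subformula $\chi$ of $\phi$, and let $\alpha$ list the agents of the operators that enclose it, from the outside in. Every $u\in L_\alpha$ is regular, because by Lemma \ref{lem:lang}(b) its longest suffix in $B^*$ has a needed reduct. We show by induction on $\chi$ that
\[
\eps\star u\models\chi\iff\chi\in\lambda(\eps\circ u)\qquad(u\in L_\alpha).
\]
Only $\chi=\term{s}{i}\psi$ needs an argument. If $\chi\notin\lambda(\eps\circ u)$, the evidence is absent. If $\chi\in\lambda(\eps\circ u)$, the evidence is present. The $i$-successors of $\eps\star u$ are the states $\eps\star uv$ with $v\in L_i$. By Lemma \ref{lem:edge}, $\lambda(\eps\circ u)R_i\lambda(\eps\circ uv)$. So $\psi\in\lambda(\eps\circ uv)$, and the induction hypothesis applies. Since $\lambda(\eps)=\Gamma$, we conclude that $\phi$ is true at $\eps$.

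To decide satisfiability, guess a frame of polynomial size, a valuation, and a truth value for $w\in\Ev_i(s,\psi)$ for each state $w$ and each subformula $\term{s}{i}\psi$. Check the frame conditions and evaluate $\phi$ in polynomial time. Then check the guessed evidence by Proposition \ref{prp:star}. This is a $\Sigma_2^p$ procedure. Hardness is Proposition \ref{prp:sigma}. \qed
\end{proof}

\section{Complexity Jumps for the Wild Logics}\label{sec:jumps}

We show that every wild logic can describe either a binary tree or an unbounded path.

\subsection{Two Reductions}

The reductions follow the classical ones of Ladner \cite{Lad} and of Sistla and Clarke \cite{SC}. That serial modalities can replace diamonds in such reductions was shown in \cite{AchDF} and used in \cite{AchTwo,Ach}.

Fix a justification variable $\mathsf x$. Write $\Box_i\psi$ for $\term{\mathsf x}{i}\psi$, and $\Box_\alpha$ for $\Box_{i_1}\cdots\Box_{i_r}$ when $\alpha=i_1\cdots i_r$. In any model, if $\Box_\alpha\psi$ is true at a state, then $\psi$ is true at all its $R_\alpha$-successors. The converse holds for the total evidence function, which is always admissible.

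A \emph{fork} consists of a sequence of agents $\alpha$ and words $w_0,w_1\in L_\alpha$ such that, for every $k$, the $2^k$ languages $L_{w_{b_1}\cdots w_{b_k}}$, $b\in\{0,1\}^k$, are pairwise disjoint. A \emph{line} consists of an agent $i$ and a word $x\in B^+$ such that the words $\red(x^r)$, $r\ge1$, are distinct and belong to $A_i$.

\begin{lemma}\label{lem:hard}
If $\J$ has a fork or a line, then both conclusions of Theorem \ref{thm:main}, part 2, hold.
\end{lemma}
\begin{proof}
\emph{Forks.} Let $Q_1y_1\cdots Q_ky_k\,\chi$ be a closed quantified Boolean formula. We use variables $a_l$ for $0\le l\le k$ and $p_{l,j}$ for $1\le j\le l\le k$, and write $p^1=p$ and $p^0=\neg p$. For $l<k$ and $b\in\{0,1\}$, let
\[
\nu_{l,b}=\Box_{w_b}(a_{l+1}\wedge p_{l+1,l+1}^b)\wedge\bigwedge_{j\le l}\ \bigwedge_{c\in\{0,1\}}(p^c_{l,j}\to\Box_{w_b}p^c_{l+1,j}).
\]
Let $\nu_l$ be $\nu_{l,0}\wedge\nu_{l,1}$ if $Q_{l+1}=\forall$, and $\nu_{l,0}\vee\nu_{l,1}$ otherwise. The reduction outputs
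\[
a_0\wedge\bigwedge_{l<k}\Box_\alpha^{\,l}(a_l\to\nu_l)\wedge\Box_\alpha^{\,k}\bigl(a_k\to\chi(p_{k,1},\dots,p_{k,k})\bigr).
\]
Suppose that this formula is true at $w$. Each $R_{w_b}$ is serial and contained in $R_\alpha$. By downward induction on $l$, at each $(R_\alpha)^l$-successor of $w$ that satisfies $a_l$, the values of $p_{l,1},\dots,p_{l,l}$ make $Q_{l+1}y_{l+1}\cdots Q_ky_k\,\chi$ true. So the quantified formula is true.

Conversely, suppose that it is true, and take the free frame with total evidence. At $u\in L_{w_{b_1}\cdots w_{b_l}}$, give $p_{l,j}$ the value $b_j$, and make $a_l$ true iff $b_1,\dots,b_l$ make the remaining quantified formula true. Make $a_l$ false at all other states. This is well defined by disjointness, and the output is true at $\eps$.

If all quantifiers are universal and $\chi=\top$, every model realizes all $2^k$ assignments to the variables $p_{k,j}$.

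\smallskip\noindent\emph{Lines.} Let $\mathit{start}$ be a conjunction of literals that fixes $p_1,\dots,p_k$. Let propositional formulas $f_1,\dots,f_k$ in these variables define a map $f$ on assignments, and let $\mathit{ok}$ be another such formula. Deciding whether $\mathit{ok}$ holds along the whole $f$-orbit of $\mathit{start}$ is \PSPACE-hard: let $f$ be the step function of a polynomial-space machine, and let $\mathit{ok}$ exclude rejection. The reduction outputs the conjunction of $\Box_x(a\wedge\mathit{start})$ and
\[
\Box_i\Bigl(a\to\mathit{ok}\wedge\Box_xa\wedge\bigwedge_j\bigl((f_j\to\Box_xp_j)\wedge(\neg f_j\to\Box_x\neg p_j)\bigr)\Bigr).
\]
If the orbit satisfies $\mathit{ok}$, take the free frame with total evidence. Make $a$ true exactly at the words $u\equiv x^r$ with $r\ge1$, and give such a word the $r$-th assignment of the orbit. By (\ref{eq:red}), the output is true at $\eps$.

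Conversely, suppose that the output belongs to a maximal consistent set $\Gamma$. Use the action of $B^*$ from Lemma \ref{lem:succ}, which does not require tameness. Since $\red(x^r)\in A_i$, all states $\Gamma\cdot x^r$ with $r\geq1$ are $R_i$-successors of $\Gamma$. Consecutive ones are related by $R_x$. By induction on $r$, the set $\Gamma\cdot x^r$ contains $a$, the literals of the $r$-th assignment, and $\mathit{ok}$.

The last argument also applies in any finite model, since its frame is compact. If $f$ is a $k$-bit counter and $\mathit{ok}=\top$, it produces $2^k$ distinct states. \qed
\end{proof}

\subsection{Finding a Fork or a Line}

\begin{lemma}\label{lem:I}
If (I) fails, there is a fork.
\end{lemma}
\begin{proof}
Let $t\in T$ violate (I), and let $h_0,h_1\prec t$ be incomparable. By Lemma \ref{lem:lang}(b,e), some $u_b\in L_t$ begins with $h_b$. In every word of $L_{u_b}\subseteq L_t$, the first letter from $\{h_0,h_1\}$ is $h_b$. So such a word determines $b$, and we only need to recognize where the blocks of a concatenation end.

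If $t$ is not recursive, take $\alpha=t$ and $w_b=u_b$. Every word of $L_t$ contains $t$ exactly once, at its end.

Otherwise $t$ is incomparable with some $g$. Take $\alpha=tg$ and $w_b=u_bg$. The words of $L_t$ contain $t$ but not $g$, and the words of $L_g$ end in $g$ and do not contain $t$. So the blocks end exactly at those occurrences of $g$ after which the next letter from $\{t,g\}$ is $t$ or does not exist. \qed
\end{proof}

\begin{lemma}\label{lem:IIIa}
If (I) holds, $\J$ is not alternating, and (IIIa) fails, there is a fork.
\end{lemma}
\begin{proof}
Let $A_i$ violate (IIIa), so that it contains a word with nonempty $N$-part. Then $A_i$ contains two words with different $N$-parts. Indeed, if some word with nonempty $N$-part has length at least two, delete its first letter. Otherwise $A_i$ contains a letter of $N$ and some other word, and their $N$-parts differ.

Choose $u_0,u_1\in L_i\cap B^*$ whose reducts have $N$-parts $y_0\ne y_1$, with $|y_0|\le|y_1|$. Choose $d\in N$ incomparable with the first letter of $y_1$, and $e\in N$ incomparable with its last letter. Put $r_b=\red(du_be)=\red(dy_be)$. Then $r_1=dy_1e$, while $r_0$ is $dy_0e$ or shorter. So $r_0\ne r_1$. Each $r_b$ ends in $e$ and begins with a letter $\succeq d$. Let $\delta=|r_1|-|r_0|$.

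The reduced words over $N$ are the walks in the graph on $N$ with an arc $h\to g$ whenever $h\not\prec g$. This graph is strongly connected: if $h\prec g$ and $k$ is incomparable with $h$, then $h\to k\to g$ by (\ref{eq:forest}). Some vertex has two outgoing arcs. Otherwise the graph would be a single cycle, necessarily the loopless two-cycle of an incomparable pair, and $\J$ would be alternating.

We can therefore choose a reduced $v\in N^+$ whose first letter is incomparable with $e$ and whose last letter is incomparable with $d$. If $\delta>0$, we can also make $v$ contain two different letters at distance $\delta$. To do so, reach the branching vertex after at least $\delta$ steps and leave it by a suitable arc.

Take $w_b=du_bev$ and $\alpha=d\,i\,e\,v$. By (\ref{eq:forest}), the word $r_{b_1}v\cdots r_{b_k}v$ is reduced, so it is the reduct of $w_{b_1}\cdots w_{b_k}$. Two nonempty words that satisfy a nontrivial relation are powers of a common word \cite[Chapter 1]{Lot}. This is impossible for $r_0v$ and $r_1v$. If $\delta=0$, they are distinct and have equal length. If $\delta>0$, the length of the common word would divide $\delta$, contrary to the choice of $v$. So the $2^k$ reducts are distinct, and (\ref{eq:red}) gives disjointness. \qed
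\end{proof}

\begin{lemma}\label{lem:IIIb}
If (I) and (IIIa) hold and (IIIb) fails, there is a fork.
\end{lemma}
\begin{proof}
Let (IIIb) fail for $t$ and $h$. If $t'\prec t$, every word of $L_{t'}$ is a factor of a word of $L_t$. So we may take $t$ in the lowest class of $T$. For this class, $H=B$.

Call $e\in N$ \emph{direct} if $e\in L_j$ for some exit $j$ of this class. By (IIIa), a word of an exit language that contains a letter of $N$ reduces to a single direct letter. It ends in that letter, and all its other letters are $\prec$ that letter. So by Lemma \ref{lem:class}(a), every letter of $N$ is $\preceq$ a direct one. By Lemma \ref{lem:class}(b) in the free frame, $eL_tL_{\alpha_t}\subseteq L_t$ for every direct $e$. In particular, $h$ is not direct.

Let $k$ be incomparable with $h$. We claim that \emph{no word of $L_t$ has a factor in $hL_k$}. An occurrence of $h$ in a word of $L_t$ lies within a word of an exit language. So for some direct $c\succ h$, it is followed by letters $\prec c$ and then by $c$. If a factor in $hL_k$ that starts there includes this $c$, then $h\prec c\preceq k$. If it ends earlier, then $h,k\prec c$. Both contradict (\ref{eq:forest}).

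Choose direct letters $e\succ h$ and $e'\succeq k$. Then $e\ne h$. By (\ref{eq:forest}), each of $h,e$ is incomparable with each of $k,e'$. The inclusion above gives a word $v_0\in L_t$ that begins with $ee'$, and a word $v_1\in L_t$ that begins with $e'$. Take $w_b=hkhv_b$ and $\alpha=hkht$.

Given a word in $L_{w_{b_1}}\cdots L_{w_{b_r}}$, cut it after every letter of $T$. Each block ends in $t$. The first piece of a block has a factor in $hL_k$. Its other pieces lie within a word of $L_t$, so they have no such factor. We can therefore recognize the first piece of each block.

Without its last letter, this piece is equivalent to $hkhee'y$ if $b=0$, and to $hkhe'y$ if $b=1$, for some $y\in B^*$. The first letter of $\red(e'y)$ is in $B$ and is $\succeq e'$. By (\ref{eq:forest}), it deletes neither $e$ nor $h$. So the reduct begins with $hke$ in the first case and with $hkh$ in the second. Thus the word determines $b_1,\dots,b_r$. \qed
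\end{proof}

\begin{lemma}\label{lem:II}
If (I) and (III) hold and (II) fails, there is a line.
\end{lemma}
\begin{proof}
Let $A_i$ be infinite. Suppose first that $A_i\cap Z^*$ is infinite. Choose a lowest letter $z$ whose number of occurrences in these words is unbounded. It is not recursive. The words have suffixes $z^rv$ with unbounded $r$, where $v$ consists of letters strictly below $z$ and has bounded length. So one $v$ occurs with infinitely many $r$. By closure under suffixes, $z^rv\in A_i$ for all $r\ge1$. Take $x=zv$, for which $\red(x^r)=z^rv$.

Otherwise (IIIa) fails, so $\J$ is alternating. The words of $A_i$ have only finitely many $Z$-parts, and hence have unbounded $N$-parts. As before, there are $v\in Z^*$ and a naming $N=\{a,b\}$ such that $(ab)^rv\in A_i$ for all $r\ge1$. Take $x=abv$. \qed
\end{proof}

Every wild logic falls under one of Lemmas \ref{lem:I}--\ref{lem:II}. Together with Lemma \ref{lem:hard}, this completes the proof of Theorem \ref{thm:main}.

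\subsection{Some Specific Cases}

Under the hypothesis of \cite[Corollary 3]{Ach}, all generators lie in one recursive class. Then $N=T=\emptyset$ and reduced words have length at most one, so these logics are tame.

The two three-agent logics of \cite[Section 4]{Ach} have $D=\{1,2\}$, $F=\emptyset$ and $C=\{(3,1),(3,2)\}$. They violate (III), since $A_3=\{1,2\}$ and neither generator is recursive. With $V=\{(1,1),(2,2)\}$ instead, the logic is alternating and tame. That two serial, transitive modalities produce only alternating tableau prefixes was observed in \cite{AchDF}.

The boundary is irregular even when $F=C=\emptyset$ and $D=[n]$.
\begin{itemize}
\item For $n=3$ and $V=\{(3,1),(3,2)\}$, the logic is wild, because $3\in T$ is not recursive.
\item Adding $(3,3)$ to $V$ makes it tame. Then $T=\{3\}$, $A_1=\{1\}$, $A_2=\{2\}$, $A_3=\emptyset$, and $L_3$ contains the words $13$ and $23$.
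\item Adding to this tame logic a fourth consistent agent with no interactions makes it wild, because now $3\in T\cap N$.
\item For $n=4$ and $V=\{(2,1),(4,2),(4,3),(4,4)\}$, only (IIIb) fails, as no word of $L_4$ has the factor $14$. Adding $(4,1)$ to $V$ makes the logic tame.
\end{itemize}

For two agents, the criterion takes a simple form.

\begin{corollary}
A two-agent logic is wild exactly when the agents can be named so that $1\in D\setminus F$, $(1,2)\notin C$, $V\subseteq\{(2,1),(2,2)\}$, and one of the following holds:
\begin{enumerate}
\item $(2,1)\in C$ and $V\ne\emptyset$;
\item $2\in F$ and $(2,1)\in V$.
\end{enumerate}
\end{corollary}
\begin{proof}
With two agents, $T=\emptyset$. If both agents are generators, then $A_g=\{g\}$ for each of them and the logic is tame. Otherwise $N=\emptyset$, and only (II) can fail. It fails exactly when, up to renaming, $G=\{1\}$, agent $1$ is not recursive, and $L_2$ is infinite. This forces the three initial conditions. Given them, the rules for the languages show that $G=\{1\}$ and $L_2$ is infinite exactly in the two listed cases. \qed
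\end{proof}

The second case needs no conversion, so it has to be added to the list of hard two-agent logics as summarized in \cite[Section 4]{Ach}.

\end{document}
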